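# Limits of Robust Transient Stability of Large Power Grids under Changes of the Operating Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust stability certificates for power grids are meant to cover a whole set $\Delta(\gamma)$ of equilibria, those whose line angles are at most $\gamma$. This paper asks how small $\gamma$ must be for the operating point to move freely inside that set. We use the lossless structure-preserving model. For a square mesh of side $2N+1$ with identical buses, identical lines and any fixed inertia, we determine the answer up to constant factors. The largest $\gamma$ for which no sequence of $M$ changes drives a line angle beyond $\pi/2$ is of order $(\min\{M,\log N\}\log N)^{-1/2}$. In particular, a single change between two arbitrarily lightly loaded equilibria can overload a large mesh, although the linearized model predicts an overshoot bounded independently of size. We also prove that, for every $\gamma>0$, every sufficiently large connected grid with bounded degrees and parameters can be made to slip a pole by finitely many, possibly rapid, changes inside $\Delta(\gamma)$. The results are asymptotic, and their constants are not optimized.

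## I. Introduction

### A. Motivation

The power injections of a grid change all the time, and each change starts a transient from the old equilibrium towards the new one. To avoid reassessing stability after every change, Vu and Turitsyn [1] constructed certificates that hold simultaneously for all equilibria in the set $\Delta(\gamma)$. These certificates confine the trajectory to the polytope $\mathcal P$ in which no line angle exceeds $\pi/2$. In their largest example, a 118-bus grid starts at one equilibrium and is certified to reach any equilibrium of $\Delta(\pi/12)$.

This suggests a simple operating rule: fix $\gamma$ once, and allow any change of injections whose equilibrium lies in $\Delta(\gamma)$. For a given grid the rule is valid when $\gamma$ is small enough. The question is whether $\gamma$ must shrink as the grid grows, and how fast. If a certificate deteriorates with size, the answer tells us how much of the deterioration is due to the method and how much to the grid.

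### B. Novelty

The first result is a certificate for the uniform square mesh. Any $M$ changes inside $\Delta(\gamma)$ keep the trajectory in $\mathcal P$ provided
$$\gamma\le c\,\big(\min\{M,\log N\}\,\log N\big)^{-1/2}.$$
The constant depends only on the normalized inertia, and no overdamping is assumed. Tests that compare the total energy with its minimum on the boundary of $\mathcal P$ reach only $\gamma=O(1/N)$, even for one change.

The second result is that this order is exact for every $M$. The cause is nonlinear. We construct a lightly loaded equilibrium whose flows act as a lens: they focus a weak uniform transfer until some line angle passes $\pi/2$. Consequently no certificate that confines trajectories to $\mathcal P$ can improve the rate, whatever Lyapunov function it uses.

The third result concerns arbitrary topologies and arbitrary mixtures of generators and loads. If degrees and parameters are bounded, and changes may be numerous and rapid, then no fixed $\gamma$ protects any sufficiently large connected grid from pole slipping.

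### C. Relevant Work

The inverse stability problem of [2] estimates, by the energy function, the set of equilibria reached from a given state. Chertkov [3] treats step changes of injections by computing the boundary energy of $\mathcal P$ through convex programs. Lee, Aolaritei, Vu and Turitsyn [4] use a small-gain argument to certify robustness against bounded time-varying injections. These works give sufficient conditions for a given grid. They do not determine how the true margin depends on its size. The conditions in [5], [6] concern the existence of an equilibrium, which is guaranteed at every instant in our setting. Propagation of small disturbances on square grids is studied in [7].

We borrow several classical ideas. Nearly constant conductivities can produce unbounded gradients in elliptic equations, as shown by Meyers [8]. Our lens is related to this effect, but here the lines are identical and the inhomogeneity must come from the power flows. Stacking responses on many scales is the familiar reason why maximum-norm estimates for differential operators fail [9]. Lemma 1 adapts the standard theory of singular integrals on functions of bounded mean oscillation [10]. Theorem 3 uses the relaxation of rapidly switching controls [11].

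Sections II and III give the model and the problems. Section IV states the results, and Section V compares them with simpler models and existing tests. Proofs are in the Appendix.

## II. Network Model

Consider a connected graph with $n$ buses and the lossless structure-preserving model [12]
$$m_k\ddot\delta_k+d_k\dot\delta_k=\mathcal D(\delta)_k+p_k,\qquad \mathcal D(\delta)_k=\sum_{j\sim k}a_{kj}\sin(\delta_j-\delta_k).\tag{1}$$
Here $a_{kj}=a_{jk}>0$ and $d_k>0$. Generators have $m_k>0$, loads have $m_k=0$, and $p$ is the vector of injections. Angles are real numbers, followed continuously in time.

The *line angles* are the differences $\delta_j-\delta_k$ across the lines. Let $\Delta(\gamma)$ be the set of angle vectors whose line angles are at most $\gamma$ in absolute value, and let $\mathcal P=\Delta(\pi/2)$. For $\gamma<\pi/2$, each $\delta^*\in\Delta(\gamma)$ is a stable equilibrium for the injections $p=-\mathcal D(\delta^*)$.

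**Uniform mesh.** The buses are the points $x=(x_1,x_2)\in\{-N,\dots,N\}^2$, with $N\ge3$, and lines join nearest neighbors. All buses are identical, and so are all lines. After rescaling, $a_{kj}=d_k=1$ and $m_k=m\ge0$. In statements about the mesh, $c,C,c_0,C_0,\dots$ are positive constants that depend at most on $m$.

**Bounded grids.** For an integer $K\ge2$, a grid is *$K$-bounded* if all degrees are at most $K$, all $a_{kj}$ and $d_k$ lie in $[1/K,K]$, and all $m_k$ lie in $[0,K]$.

## III. Robustness Problems for a Moving Operating Point

### A. Schedules

A *schedule in $\Delta(\gamma)$* is a piecewise constant function $\delta^*:\mathbb R\to\Delta(\gamma)$ with finitely many jumps, called *changes*. Before the first change the grid rests at the initial equilibrium. It then follows (1) with $p(t)=-\mathcal D(\delta^*(t))$. The schedule is *safe* if $\delta(t)\in\mathcal P$ for all $t$.

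### B. Problem Formulation

Let $\gamma_M$ be the supremum of the $\gamma<\pi/2$ for which every schedule in $\Delta(\gamma)$ with at most $M$ changes is safe. We allow $M=\infty$, meaning any finite number of changes.

- **(Q1) Size of the margin:** *How does $\gamma_M$ depend on $M$ and $N$ for the uniform mesh?*
- **(Q2) Existence of scalable grids:** *Is there any family of $K$-bounded grids, of unbounded size, for which $\gamma_\infty$ stays bounded away from zero?*

For the mesh we write
$$\Lambda=\log N,\qquad \hat M=\min\{M,\Lambda\}.$$

Reflect the mesh evenly across $x_i=\pm(N+\frac12)$. Trajectories and schedules then become functions on $\mathbb Z^2$ of period $4N+2$, and they satisfy the same equations. Put $\nabla u(x)=(u(x+e_i)-u(x))_{i=1,2}$, and let $-\operatorname{div}$ be the adjoint of $\nabla$. Set
$$y=\nabla\delta,\qquad \xi=\nabla\delta^*,\qquad \nu(y)=y-\sin y,$$
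with scalar functions acting componentwise. Then (1) reads
$$m\ddot\delta+\dot\delta-\operatorname{div}\nabla\delta=-\operatorname{div}\big(\sin\xi+\nu(y)\big).$$

For a bounded, spatially periodic field $f$, define $\mathcal Tf=\nabla u$, where $u$ is a bounded periodic solution of $m\ddot u+\dot u-\operatorname{div}\nabla u=-\operatorname{div}f$ on the whole past. Every nonconstant Fourier mode is stable, so $\mathcal T$ is a well-defined causal operator. Therefore
$$y=\mathcal T[\sin\xi+\nu(y)]=\mathcal T\xi+\mathcal T[\nu(y)-\nu(\xi)].\tag{2}$$

## IV. Certificates and Their Limits

### A. Bounds for the Linear Response

For an integer $\ell\ge1$, define the cylinder
$$Z_\ell(x,t)=\{(x',t'):\ |x'-x|_\infty\le\ell,\ t-\ell^2\le t'\le t\}.$$
Fix a time $t_0$. Let $\|f\|_*$ be the supremum, over all cylinders with $t\le t_0$, of the root-mean-square deviation of $f$ from its mean on the cylinder. Let $\|f\|_\infty$ be the supremum of $|f|$ up to time $t_0$. Clearly $\|f\|_*\le\|f\|_\infty$.

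**Lemma 1.** *For bounded fields $f$ of period $4N+2$,*
$$\|\mathcal Tf\|_*\le C\|f\|_*,\qquad \|\mathcal Tf\|_\infty\le C\Lambda\|f\|_*.\tag{3}$$
*For a schedule in $\Delta(\gamma)$ with at most $M$ changes,*
$$\|\mathcal T\xi\|_\infty\le C_1\hat M\gamma.\tag{4}$$

*Proof:* See Appendix A. $\square$

### B. Robust Stability Certificate for the Mesh

**Theorem 1.** *There are constants $c_0,C_0$ with the following property. On the uniform mesh, let $1\le M\le\infty$ and $\gamma\le c_0(\hat M\Lambda)^{-1/2}$. Then every schedule in $\Delta(\gamma)$ with at most $M$ changes satisfies, at all times,*
$$|y|\le C_0\hat M\gamma\le\frac\pi4,\qquad |y-\mathcal T\xi|\le C_0\hat M^2\gamma^3\Lambda.\tag{5}$$
*Moreover, the line angles converge to those of the last equilibrium.*

*Proof:* See Appendix B. $\square$

**Remark 1.** After many changes the line angles can be much larger than $\gamma$. The proof shows that their mean oscillation nevertheless stays of order $\gamma$. Since $\mathcal T$ annihilates constants, only this oscillation feeds back through the nonlinearity.

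### C. A Focusing Equilibrium

We now construct an equilibrium $\delta^\circ$ with line angles of order $A$ that focuses a uniform transfer of angle $\alpha$. The effect is certified by a barrier $\Psi$. The slope $\rho$ of the barrier grows towards the origin at a rate of order $A\rho^2$ per unit of $\log|x|$, so about $1/(A\alpha)$ such units take it past $\pi/2$. Below, "odd" means odd in $x_1$.

**Lemma 2.** *There are absolute constants $\eta,C_2>0$ with the following property. If $0<\alpha\le\eta$ and $0<A\le\eta\alpha$, then there are a radius $R\in[e^{1/A},e^{65/(A\alpha)}]$ and odd functions $\delta^\circ,\Psi$ on $\mathbb Z^2$ such that:*

1. *The function $\delta^\circ$ vanishes for $|x|\ge R$, and its line angles are at most $C_2A$ in absolute value.*
2. *$\Psi(1,0)>\pi/2$, and $\Psi(x)\le\frac34\alpha x_1$ whenever $x_1\ge0$ and $|x|\ge R$.*
3. *Suppose that $x_1\ge1$, that the four line angles of a function $u$ at $x$ lie in $[-\pi/2,\pi/2]$, and that $u-\Psi$ is no larger at $x$ than at its four neighbors. Then*
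$$\mathcal D(u)_x-\mathcal D(\delta^\circ)_x\ge|x|^{-4}.\tag{6}$$

*Proof:* See Appendix C. $\square$

With inertia, (1) need not obey a comparison principle. We therefore use dissipation to find a time at which the center of the mesh is almost at rest, and apply the barrier at that time.

**Lemma 3.** *There are constants $\eta_1\le\eta$ and $C_3$ with the following property. Let*
$$0<\alpha\le\eta_1,\qquad 0<A\le\eta\alpha,\qquad A\alpha\Lambda\ge C_3,\qquad \ell=N^{1/100}.$$
*Suppose that a schedule of odd equilibria has brought the mesh to a state in $\mathcal P$ with*
$$|\dot\delta_x|+|\nabla\delta(x)-(\alpha,0)|\le1/\ell\quad\text{for all }|x|\le\ell^2.\tag{7}$$
*If the equilibrium is now changed to $\delta^\circ$ and held there, the trajectory leaves $\mathcal P$.*

*Proof:* See Appendix D. $\square$

### D. Sharpness of the Certificate

The next theorem answers (Q1).

**Theorem 2.** *On the uniform mesh with $N\ge N_0(m)$, for every $1\le M\le\infty$ there is an unsafe schedule in $\Delta\big(C(\hat M\Lambda)^{-1/2}\big)$ with at most $M$ changes. Consecutive changes can be taken at least $N$ time units apart. Consequently,*
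$$\frac{c}{\sqrt{\min\{M,\log N\}\log N}}\le\gamma_M\le\frac{C}{\sqrt{\min\{M,\log N\}\log N}}.\tag{8}$$

*Proof:* See Appendix E. $\square$

**Remark 2.** For $M=1$, the unsafe schedule starts from the uniform transfer $\delta_x=\alpha x_1$ and changes to $\delta^\circ$. In the robust stability problem of [1], take this initial state at rest as the fault-cleared state. Then no certificate that confines the trajectory to $\mathcal P$ can cover all of $\Delta(\gamma)$ once $\gamma\ge C\Lambda^{-1/2}$.

**Remark 3.** Theorem 2 proves that a line angle passes $\pi/2$. It does not assert that a pole slip follows.

### E. General Grids

Call an injection vector *$\varepsilon$-routable* if it is the net outflow of some line flows of magnitude at most $\varepsilon a_{kj}$. These flows need not come from an angle vector. The cubic term of the sine lets us realize all such injections as averages.

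**Lemma 4.** *Let all degrees be at most $K$, let $0<\gamma<\pi/2$, and put $\varepsilon=\gamma^3/(60K^2)$. Every $\varepsilon$-routable injection vector is the average of the injection vectors of $6K^2$ equilibria in $\Delta(\gamma)$.*

*Proof:* See Appendix F. $\square$

The answer to (Q2) is negative.

**Theorem 3.** *For all $K\ge2$, $0<\gamma<\pi/2$ and $\Theta>0$, there is $n_0$ with the following property. Every connected $K$-bounded grid with at least $n_0$ buses has a schedule in $\Delta(\gamma)$, starting from $\delta^*=0$, under which some line angle exceeds $\Theta$.*

*Proof:* See Appendix G. $\square$

**Remark 4.** Taking $\Theta=2\pi$ gives a full pole slip. Unlike the schedule of Theorem 2, this one may switch rapidly. The value of $n_0$ given by the proof is of tower type.

## V. Analytical Illustrations

### A. Linearized Mesh

If the sine is replaced by its argument, the line angles are exactly $\mathcal T\xi$. By (4), any $M$ changes are safe for $\gamma\le c/M$, whatever $N$ is. For fixed $M$, the decay in (8) is thus entirely due to the nonlinearity, even though the loading of every scheduled equilibrium tends to zero.

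### B. Chain without Inertia

On a uniform path with $m=0$, the quantity $F=\sin y-\sin\xi$ satisfies
$$\dot F_e=\cos y_e\,(F_{e+1}-2F_e+F_{e-1})$$
between changes, with $F=0$ beyond the ends. Inside $\mathcal P$, therefore, $\max_e|F_e|$ does not increase, and each change adds at most $2\sin\gamma$ to it. Hence $|\sin y_e|\le(2M+1)\sin\gamma$, and
$$\gamma_M\ge\arcsin\frac1{2M+1}$$
for every length. For fixed $M$, a large mesh thus has a smaller margin than this chain.

### C. Existing Tests on the Mesh

For the change from $\gamma x_1$ to $0$, the initial energy is $2N(2N+1)(1-\cos\gamma)$. Raising one corner bus by $\pi/2$ reaches the boundary of $\mathcal P$ with energy $2$. A test that compares the initial energy with the boundary minimum, as in [2], [3], therefore requires $\gamma=O(1/N)$.

A small-gain argument in the style of [4], using only the peak gain $O(\Lambda)$ of $\mathcal T$ and (4), gives
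$$\|y\|_\infty\le C\hat M\gamma+C\Lambda(\|y\|_\infty^3+\gamma^3).$$
This certifies $\gamma$ of order $\hat M^{-1}\Lambda^{-1/2}$. By (8), that is the right order for one change, and it is conservative by a factor of order $\hat M^{1/2}$ in general.

| Order of $\gamma$ | One change | Any number of changes |
|---|---|---|
| Boundary-energy test | at most $1/N$ | not addressed |
| Peak-gain argument above | $(\log N)^{-1/2}$ | $(\log N)^{-3/2}$ |
| True margin | $(\log N)^{-1/2}$ | $(\log N)^{-1}$ |

## VI. Conclusions and Path Forward

On large bounded grids, keeping every scheduled equilibrium lightly loaded does not keep the transients safe. On the uniform mesh the loss is logarithmic in size, and (8) gives its exact order for every number of changes. The true margin is far larger than the one certified by boundary energy.

The unsafe examples proved here need very large grids, so they limit scalable guarantees rather than predict the failure of a particular system. Three questions remain open: the constants in (8), whether a single change at the same order of loading can force a pole slip on the mesh, and whether $\gamma_\infty=O(1/\log n)$ for all $K$-bounded grids.

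## VII. Appendix

### A. Proof of Lemma 1

*Kernel bounds.* The symbol of $\nabla$ is $\sigma(\theta)=(e^{i\theta_1}-1,e^{i\theta_2}-1)^T$. The function $\lambda=\sigma^*\sigma\in[0,8]$ is comparable to $|\theta|^2$ on $[-\pi,\pi]^2$. Let $g_t(\lambda)$ be the impulse response of $m\partial_t^2+\partial_t+\lambda$, and put $h_t(\lambda)=1-\lambda\int_0^tg_\tau\,d\tau$. Let $\Gamma_t$ and $G_t$ be the kernels on $\mathbb Z^2$ with symbols $\sigma\sigma^*g_t$ and $h_t$. Then
$$\mathcal Tf(t)=\int_0^\infty\Gamma_\tau*f(t-\tau)\,d\tau,\qquad \sum_x\Gamma_\tau(x)=0.$$

For $\lambda\in[0,8]$ and complex $z$ with $|z-\lambda|\le c(\lambda+(1+t)^{-1})$, we have
$$|g_t(z)|+|h_t(z)|+(1+t)|\partial_tg_t(z)|\le Ce^{-c\lambda t}.$$
Indeed, for small $z$ the characteristic roots are $-z+O(z^2)$ and, if $m>0$, $-1/m+O(z)$. For $\lambda$ bounded away from zero, compactness gives uniform exponential decay.

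Put $\ell_t=\sqrt{1+t}$. The symbols extend to entire periodic functions of $\theta$. In the inversion integral for $x\neq0$, shift $\theta$ by $ic'x/(|x|\ell_t)$ with $c'$ small. This changes $\lambda$ by $O(c'(\lambda+\ell_t^{-2}))$, and each factor $\sigma$ or $\sigma^*$ is $O(|\theta|+\ell_t^{-1})$. Integration gives
$$\ell_t^2|G_t(x)|+\ell_t^4|\Gamma_t(x)|+\ell_t^5|\nabla\Gamma_t(x)|+\ell_t^6|\partial_t\Gamma_t(x)|\le Ce^{-c|x|/\ell_t}.\tag{9}$$

We also use a standard fact, obtained by comparing the means on successively doubled cylinders. If $\bar f$ is the mean of $f$ on $Z_\ell$, then the root mean square of $f-\bar f$ on $Z_{2^i\ell}$ is at most $C(1+i)\|f\|_*$.

*First bound in (3).* Fix a cylinder $Z_\ell=Z_\ell(z_0)$. Write $f-\bar f=f_1+f_2$, where $f_1$ is the restriction of $f-\bar f$ to $Z_{4\ell}$. The constant $\bar f$ is annihilated by $\mathcal T$.

The space-time multiplier of $\mathcal T$ has norm $\lambda/|\lambda+i\omega-m\omega^2|$. This is bounded: use the real part of the denominator if $m\omega^2\le\lambda/2$, and its imaginary part otherwise. By Plancherel's theorem, the contribution of $f_1$ has root mean square at most $C\|f\|_*$ on $Z_\ell$.

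Extend $\Gamma$ by zero to negative times. It is continuous in time wherever $|x|_\infty\ge2$. For $z\in Z_\ell$ and $z'\in Z_{2^{i+1}\ell}\setminus Z_{2^i\ell}$ with $i\ge2$, (9) therefore gives
$$|\Gamma(z-z')-\Gamma(z_0-z')|\le C\ell\,(2^i\ell)^{-5}.$$
Each such shell has volume $O((2^i\ell)^4)$. The contribution of $f_2$ thus varies on $Z_\ell$ by at most $C\sum_i(1+i)2^{-i}\|f\|_*$. This proves the first bound.

*Second bound in (3).* Split the $\tau$-integral into $[0,1]$ and the intervals $[\ell^2/4,\ell^2]$ for $\ell=2,4,\dots$, stopping at the first $\ell\ge4N+2$. There are $O(\Lambda)$ pieces. On each piece subtract the mean of $f$ on $Z_\ell$, with $\ell=1$ for the first. By (9), the piece contributes at most
$$C\sum_{i\ge0}e^{-c2^i}2^{4i}(1+i)\|f\|_*\le C\|f\|_*.$$

For the remaining $\tau$, use the periodized kernel. It has zero sum, and its Fourier series bounds it by $CN^{-4}e^{-c\tau/N^2}$. Split the remaining time into intervals of length $(4N+2)^2$. On each, subtract the mean of $f$ on a cylinder of radius $4N+2$ covering one spatial period. The contributions are bounded by a geometric series with sum at most $C\|f\|_*$.

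*Bound (4).* If $\xi$ jumps by $\xi_i-\xi_{i-1}$ at time $t_i$, then, because $\xi$ is a gradient,
$$\mathcal T\xi(t)=\xi(t)-\sum_{t_i\le t}G_{t-t_i}*(\xi_i-\xi_{i-1}).$$
By (9), $\sum_x|G_t(x)|\le C$, so $|\mathcal T\xi|\le CM\gamma$. The bound $C\Lambda\gamma$ follows from (3). $\square$

### B. Proof of Theorem 1

Assume $\gamma>0$ and $C_1\ge1$, and put $\rho=2C_1\hat M\gamma$. Since $\hat M\le\Lambda$, we have $\rho\le2C_1c_0$, which is small when $c_0$ is small.

Suppose that $|y|\le\rho$ up to time $t_0$. The function $\nu$ is $\rho^2/2$-Lipschitz on $[-\rho,\rho]$, so $\|\nu(y)\|_*\le\rho^2\|y\|_*/2$. By (2) and (3),
$$\|y\|_*\le C\gamma+C\rho^2\|y\|_*,$$
and hence $\|y\|_*\le C\gamma$. The second forms of (2) and (3) now give
$$\|y-\mathcal T\xi\|_\infty\le C\Lambda(\rho^2\gamma+\gamma^3)\le C\hat M^2\gamma^3\Lambda\le Cc_0^2\hat M\gamma.$$
For small $c_0$, this and (4) imply $\|y\|_\infty\le3\rho/4$. Before the first change $y=\mathcal T\xi$, so by continuity $|y|$ never reaches $\rho$. This proves (5).

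After the last change, the energy decreases at the rate $\sum_x\dot\delta_x^2$, and line angles and speeds are bounded. By LaSalle's principle, every limit point is an equilibrium in $\Delta(\pi/4)$. Its line angles satisfy $\sum_e(\sin y_e-\sin\xi_e)(y_e-\xi_e)=0$, which forces $y=\xi$. $\square$

### C. Proof of Lemma 2

An absolute constant $\kappa\ge1$ is fixed in Case 2 below. After that, $\eta$ is chosen so that $\eta$ and $\kappa\eta^2$ are sufficiently small. All $O(\cdot)$ constants are absolute and independent of $\kappa$. We write $\mathsf L=\partial_1^2+\partial_2^2$.

*Construction.* Use polar coordinates $(r,\varphi)$ for $r\ge1$, and put $s=\log r$ and $\omega=x_1/r^2$. The functions
$$H=-\frac r8\cos3\varphi,\qquad W=-\frac r{16}\cos3\varphi+\frac r{96}\cos5\varphi$$
are odd. They satisfy $\partial_1^2H=\cos3\varphi\,\sin^2\varphi/r$ and $\mathsf LW=(\frac12\cos3\varphi-\frac14\cos5\varphi)/r$. We will use the following three facts:
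$$\mathsf LW-\partial_1^2H=\frac\omega4,\qquad \mathsf L\big(x_1f(s)\big)=(2f'+f'')\,\omega,\qquad \partial_1^2(x_1s)=\frac{x_1(x_1^2+3x_2^2)}{r^4}.\tag{10}$$

Let $S=(16/A)\cot(\alpha/4)$ and $R=e^{S+1}$. This $R$ lies in the stated range. Let $\chi(s)$ be a translate of a fixed smooth nonincreasing function, equal to $1$ for $s\le S$ and to $0$ for $s\ge S+1$. Define $\rho(s)$ and $q(s)$ by
$$q=1-\cos\rho,\qquad \rho'=-\frac{A\chi q}{16},\qquad \rho(0)=\pi.$$
For $s\le S$ this gives $\cot(\rho/2)=As/16$, so $\rho(S)=\alpha/2$.

Put $b(s)=(1-\chi(s+1))e^{S-s}$ and $\beta(s)=\int_0^sb$. Then $0\le\beta\le3$ and $2b+b'\ge b\ge0$. Finally, set
$$\Psi=x_1\rho+A\chi H+\kappa A\alpha^2x_1\beta,\qquad \delta^\circ=A\chi\,(H-qW),$$
with both functions equal to zero at the origin.

*Derivative bounds.* For all $s\ge0$,
$$\alpha/3\le\rho\le\pi,\qquad \rho^2/5\le q\le\rho^2/2,\qquad A\le3\eta\rho.$$
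The derivatives of $\rho$ and $q$ of orders one to four are $O(A\rho^2)$. For $s\le S$ we also have $\rho''=O(A^2\rho^2)$.

If $h$ is one of $x_1,H,W$, then $\partial_i^2h=O(|\omega|)$ and
$$\partial_i^2\big(f(s)h\big)=f\,\partial_i^2h+O\big((|f'|+|f''|)|\omega|\big).$$
This holds because the coefficients involved are smooth away from the origin, odd, and homogeneous of degree $-1$. It follows that
$$\begin{gathered}\partial_1\Psi=\rho+O(A),\qquad \partial_2\Psi,\ \partial_i\delta^\circ=O(A),\\ \partial_i^2\Psi,\ \partial_i^2\delta^\circ=O(A|\omega|),\qquad \partial_i^4\Psi,\ \partial_i^4\delta^\circ=O(Ar^{-3}).\end{gathered}\tag{11}$$
Together with $\delta^\circ=O(A)$ at $r=1$, this proves property 1. Property 2 holds because $\Psi(1,0)=\pi-A/8$, and because $\Psi\le x_1(\alpha/2+3A)$ for $r\ge R$ and $x_1\ge0$.

*Reduction of property 3.* The hypothesis gives $u(x')-u(x)\ge\Psi(x')-\Psi(x)$ for each neighbor $x'$. In particular $\Psi(x+e_1)-\Psi(x)\le\pi/2$. By (11), $\rho\le2$ at $x$, and therefore
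$$r\ge e^{10/A}.\tag{12}$$
Since $x_1\ge1$, we obtain $r^{-3}\le\omega/r\le A^2\omega$. The centered second differences of $\Psi$ and $\delta^\circ$ at $x$ thus equal the second derivatives up to $O(A^3\omega)$.

The differences $\Psi(x')-\Psi(x)$ lie in $[-\pi/2,\pi/2]$, where the sine is increasing, with one possible exception. For $x'=x-e_1$ the difference may lie below $-\pi/2$. It then does so by only $O(A\omega)$, and $\rho\ge1$. Its sine is then $-1+O(A^2\omega^2)$. In every case,
$$\mathcal D(u)_x\ge\mathcal D(\Psi)_x-O(A^2\rho\,\omega),$$
and the error term is absent when $\rho<1$.

By the mean value theorem, $\mathcal D(\Psi)_x$ is the sum of the two second differences of $\Psi$, each multiplied by the cosine of an intermediate slope. By (11), these cosines are $1-q+O(A\rho)$ and $1+O(A^2)$. For $\delta^\circ$, both cosines are $1+O(A^2)$. Hence
$$\mathcal D(u)_x-\mathcal D(\delta^\circ)_x\ge\mathsf L(\Psi-\delta^\circ)-q\,\partial_1^2\Psi-O(A^2\rho\,\omega),\tag{13}$$
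where
$$\Psi-\delta^\circ=x_1\rho+A\chi qW+\kappa A\alpha^2x_1\beta.$$

*Case 1: $s\le S$.* By (10), the term $-q\rho'\partial_1^2(x_1s)$ and the Laplacian of the $\kappa$-term are nonnegative, so we may drop them. The right side of (13) is then at least
$$\Big(2\rho'+\frac{Aq}4\Big)\omega-O(A^2\rho+\kappa A\alpha^2\rho^2)\,\omega\ \ge\ A\rho^2\omega\Big(\frac1{40}-O(\eta+\kappa\eta^2)\Big).$$
This is at least $A\rho^2\omega/50$.

*Case 2: $S\le s\le S+2$.* The Laplacian of the $\kappa$-term is at least $\kappa e^{-2}A\alpha^2\omega$. Since $\rho\le\alpha$, all other terms in (13) are $O(A\alpha^2\omega)$. Fix $\kappa$ so that the total is at least $A\alpha^2\omega$.

*Case 3: $s\ge S+2$.* Near $x$ we have $\delta^\circ=0$, and $\Psi$ is a linear function minus $\kappa A\alpha^2e^Sx_1/r$. Its slopes are $O(\alpha)$. Applying the mean value theorem directly to this expression gives
$$\mathcal D(u)_x\ge\mathcal D(\Psi)_x=\kappa A\alpha^2e^S\frac{x_1}{r^3}\big(1+O(\alpha^2+1/r)\big).$$

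In all three cases, the left side of (6) is at least $A\alpha^2r^{-3}/450$. By (12) and $A\le\alpha$, this is at least $r^{-4}$. $\square$

### D. Proof of Lemma 3

We begin with two facts about any schedule on the mesh. First, the right side of (1) is at most $8$ in absolute value, so $|\dot\delta_x|\le8$. Second, if $\delta^*$ is constant on a time interval $I$ of length one, then for $t$ in its interior,
$$|\dot\delta_x(t)|+|\mathcal D(\delta(t))_x-\mathcal D(\delta^*)_x|\le C\max_{|x'-x|\le1}\|\dot\delta_{x'}\|_{L^2(I)}.\tag{14}$$

To prove (14), put $z=\mathcal D(\delta)_x-\mathcal D(\delta^*)_x=m\ddot\delta_x+\dot\delta_x$. For a fixed smooth bump $\phi$ supported in $I$ with integral one, $\int\phi z=\int(\phi-m\dot\phi)\dot\delta_x$. This bounds a weighted mean of $z$. The oscillation of $z$ on $I$ obeys the same bound because the sine is Lipschitz. If $m=0$, then $\dot\delta_x=z$. If $m>0$, then $\ddot\delta_x=(z-\dot\delta_x)/m$, which bounds the oscillation of $\dot\delta_x$. This proves (14).

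Choose $C_3=65\cdot1800$, so that $R^{18}\le\ell$. Since $R\ge e^{1/\alpha}$, taking $\eta_1$ small makes $R$, $\alpha R$ and $N$ as large as needed. Let the change occur at time $0$, and suppose that the trajectory stays in $\mathcal P$. By symmetry it stays odd.

*Local energy.* Orient the lines in the positive coordinate directions, and work on the finite mesh. Define $\bar y_e\in[-\pi/4,\pi/4]$ by
$$\sin\bar y_e=\sin(\nabla\delta^\circ)_e+\sin\alpha\cdot\mathbf 1_{\{e\text{ horizontal}\}}.$$
With $F_e=\sin y_e-\sin\bar y_e$, the dynamics become
$$m\ddot\delta+\dot\delta=\operatorname{div}F+B,$$
where $|B|\le1$ and $B$ is supported on $x_1=\pm N$.

Put $U_e=\int_{\bar y_e}^{y_e}(\sin v-\sin\bar y_e)\,dv$. In $\mathcal P$, the quantities $U_e$, $F_e^2$ and $(y_e-\bar y_e)^2$ are comparable. With $w_x=e^{-|x|/\ell}$, define
$$E=\frac m2\sum_xw_x\dot\delta_x^2+\sum_{e=(x,x')}w_xU_e.$$
Summation by parts and Young's inequality give
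$$\begin{aligned}\dot E&=-\sum_xw_x\dot\delta_x^2-\sum_{e=(x,x')}F_e(w_{x'}-w_x)\dot\delta_{x'}+\sum_xw_xB_x\dot\delta_x\\&\le-\frac12\sum_xw_x\dot\delta_x^2+\frac C{\ell^2}E+CNe^{-N/\ell}.\end{aligned}$$

We have $E(0)\le CR^2$. Indeed, the region $|x|\le R+1$ contributes $O(R^2)$. The rest of the region $|x|\le\ell^2$ contributes $O(1)$ by (7), and the exponential tail contributes $O(1)$. Gronwall's inequality now yields
$$\sup_{[0,\ell^2]}E+\int_0^{\ell^2}\sum_xw_x\dot\delta_x^2\,dt\le CR^2.$$
Some unit interval carries at most $CR^2/\ell^2$ of this integral. Fix a time inside that interval. By (14),
$$|\mathcal D(\delta)_x-\mathcal D(\delta^\circ)_x|\le CR/\ell\le CR^{-17}\qquad\text{for }|x|\le\ell.\tag{15}$$

*Comparison at this time.* The square contours $|x|_\infty=L$, for integers $L\in[R^4,2R^4]$, have disjoint sets of lines and lie in $|x|\le\ell$. On one of them, $\sum(y_e-\bar y_e)^2\le CR^{-2}$. Each horizontal line angle on this contour is therefore within $C/R$ of $\alpha$, and each vertical one is within $C/R$ of $0$.

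A point $x$ on the right half of the contour is joined to the axis $x_1=0$ by at most $2x_1$ lines of the contour. Since $\delta=0$ on that axis,
$$\delta_x\ge(\alpha-2C/R)\,x_1\ge\tfrac34\alpha x_1\ge\Psi(x).$$
Thus $\delta-\Psi\ge0$ on the boundary of the rectangle $0\le x_1\le L$, $|x_2|\le L$.

At $(1,0)$, however, $\delta\le\pi/2<\Psi$. Hence $\delta-\Psi$ attains its minimum over the rectangle at an interior point $x$. There (6) gives
$$\mathcal D(\delta)_x-\mathcal D(\delta^\circ)_x\ge(3R^4)^{-4},$$
which contradicts (15) for large $R$. $\square$

### E. Proof of Theorem 2

The lower bound in (8) is Theorem 1. We construct the unsafe schedules for large $N$.

*One change.* Take $\alpha=(C_3/(\eta\Lambda))^{1/2}$ and $A=\eta\alpha$. The equilibrium $\alpha x_1$ satisfies (7), so the change to $\delta^\circ$ is unsafe by Lemma 3. Both equilibria lie in $\Delta(C\Lambda^{-1/2})$. After enlarging $C$, this also covers all $M$ for which $\hat M$ is below any fixed constant.

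*Many changes.* We may now assume that $\hat M$ is large. We first build up a nearly uniform transfer at the center of the mesh, and then focus it. Put
$$J=\lfloor\hat M/10\rfloor,\qquad \gamma'=c_1(J\Lambda)^{-1/2},$$
where $c_1$ is a small constant. For $i=1,\dots,J$, define
$$\omega_i=\frac{3^i\pi}{2N+1},\qquad \lambda_i=2-2\cos\omega_i,\qquad \delta^{(i)}_x=\gamma'\,\frac{\sin(\omega_ix_1)}{\omega_i}.$$
Each $\delta^{(i)}$ is odd and lies in $\Delta(\gamma')$. Since $3^i$ is an odd integer, $\delta^{(i)}$ is an eigenvector of the mesh Laplacian with eigenvalue $\lambda_i$. Also $3^J\le N^{0.11}$, so $\lambda_i\le CN^{-1.78}$ and $\lambda_{i+1}\ge8\lambda_i$.

Start at $0$. Hold $\delta^{(i)}$ for a time $1/\lambda_i$, successively for $i=1,\dots,J$. Then hold $0$ during a final stage of length $N^{1.4}$.

During the final stage, the time $\tau$ elapsed since the end of stage $i$ is at most $1/\lambda_i$. The coefficient of $\nabla\delta^{(i)}$ in $\mathcal T\xi$ is
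$$h_\tau(\lambda_i)-h_{\tau+1/\lambda_i}(\lambda_i)=(1-e^{-1})e^{-\lambda_i\tau}+O(\lambda_i)\ge0.23.$$
The first component of $\mathcal T\xi$ at the origin is therefore at least $J\gamma'/5$ throughout this stage.

For small $c_1$, Theorem 1 applies to these $J+1$ changes. Its error term is at most $4C_0c_1^2J\gamma'\le J\gamma'/10$, and it gives $|y|\le2C_0c_1\le\eta_1$. Throughout the final stage, then,
$$J\gamma'/10\le y_1(0,0)\le\eta_1.\tag{16}$$

The solution does not depend on $x_2$. During the final stage, the energy of one row is nonnegative, is at most $CN$, and decreases at the rate $\sum_{x_1}\dot\delta_x^2$. Some unit interval in the second half of the stage therefore dissipates at most $CN^{-0.4}$. At a time inside that interval, (14) gives
$$|\dot\delta_x|+|\sin y_1(x)-\sin y_1(x-e_1)|\le CN^{-0.2}.$$
Summing over at most $\ell^2=N^{0.02}$ lines shows that (7) holds at that time, with $\alpha=y_1(0,0)$.

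Now change to $\delta^\circ$, with $A=C_3/(\alpha\Lambda)$. By (16), $\alpha^2\Lambda\ge c_1^2J/100$. Hence $A\le\eta\alpha$ once $J$ exceeds a constant, and Lemma 3 shows that the trajectory leaves $\mathcal P$.

Finally, $A\le10C_3\gamma'/c_1^2$, so the whole schedule lies in $\Delta(C(\hat M\Lambda)^{-1/2})$. It has $J+2\le M$ changes, and they are at least $N$ time units apart. $\square$

### F. Proof of Lemma 4

Say that two lines conflict if they share a bus or are joined by a third line. Each line conflicts with at most $2K(K-1)$ others. Greedy coloring partitions the lines into $2K^2$ classes, possibly empty, each without conflicts.

Fix a class. For each of its lines $e=(k,j)$, choose $t_e\in[-\gamma/2,\gamma/2]$, and put
$$u'=\sum_et_e\mathbf 1_j,\qquad u''=-\sum_et_e\mathbf 1_k.$$
The three vectors $u'+u''$, $-u'$ and $-u''$ lie in $\Delta(\gamma)$.

A line outside the class touches at most one endpoint of a line in the class. Its three angles therefore have the form $\tau,-\tau,0$, and its three flows cancel. On a line $e$ of the class, the flows sum to
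$$a_e(\sin2t_e-2\sin t_e)=-2a_e\sin t_e\,(1-\cos t_e).$$
As $t_e$ varies, this takes every value in $[-a_e\gamma^3/10,\,a_e\gamma^3/10]$. Averaging over the three vectors of all $2K^2$ classes thus realizes any prescribed flows bounded by $\varepsilon a_e$. $\square$

### G. Proof of Theorem 3

Let $\varepsilon$ be as in Lemma 4.

*Reduction to routable injections.* It suffices to exceed $\Theta$ in finite time, from rest at zero, with piecewise continuous $\varepsilon$-routable injections $p(t)$.

Indeed, approximate $p$ in $L^1$ by a step function with $\varepsilon$-routable values, and cycle rapidly through the equilibria of Lemma 4 on each step. The injections $\tilde p$ of the resulting schedules make $\sup_t|\int_0^t(\tilde p-p)|$ arbitrarily small. Integrating (1) once gives
$$m_k\dot\delta_k+d_k\delta_k=\int_0^t\big(\mathcal D(\delta)_k+p_k\big).$$
Since $\mathcal D$ is Lipschitz, Gronwall's inequality shows that the angles converge uniformly on the time interval.

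Under $\varepsilon$-routable injections, the right side of (1) is at most $2K^2$ in absolute value. Hence all speeds are at most $2K^3$.

*Increasing the slope.* The *slope* of an oriented shortest path is the angle difference between its ends divided by its length. For an integer $\ell\ge1$, put $T=10\ell K^{\ell+2}$. Let $L(\ell)$ be a multiple of $2\ell$ with $4K^3T/L(\ell)\le\varepsilon/10$.

We claim the following. If a shortest path of length $L(\ell)$ has slope at least $\alpha$, then $\varepsilon$-routable injections can produce, $T$ time units later, a subpath of length $2\ell$ with slope at least $\alpha+\varepsilon/10$.

Reset the clock, and let $\bar\delta$ be the continuation of the trajectory with zero injections. By the speed bound, the path has slope at least $\alpha-\varepsilon/10$ in $\bar\delta(T)$. One of its consecutive subpaths of length $2\ell$, from $v$ to $u$ say, has at least this slope as well. Put $\Phi_u=(\ell-\operatorname{dist}(u,\cdot))_+$, define $\Phi_v$ likewise, and set
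$$z=\frac\varepsilon2(c_u\Phi_u-c_v\Phi_v).$$
Choose $c_u,c_v\in(0,1]$, with the larger equal to $1$, so that $\sum_kd_kz_k=0$. The two supports are at distance at least two, and each contains at most $K^\ell$ buses. Thus
$$z\in\Delta(\varepsilon/2),\qquad |z_k|\le\varepsilon\ell/2,\qquad z_u-z_v\ge\varepsilon\ell/2.$$

Let $\zeta$ solve
$$m_k\dot\zeta_k+d_k\zeta_k=d_kz_k\,t/T,\qquad \zeta(0)=0.$$
Then $\dot\zeta_k(0)=0$ at generators, and
$$|\zeta_k-z_kt/T|\le\frac{m_k|z_k|}{d_kT}\le\frac\varepsilon{40}.$$
The function $\delta=\bar\delta+\zeta$ starts from the current state and solves (1) with
$$p_k=\frac{d_kz_k}T+\mathcal D(\bar\delta)_k-\mathcal D(\bar\delta+\zeta)_k.$$

The first term has zero sum. It can be routed on a spanning tree with flows at most $\sum_kd_k|z_k|/T\le\varepsilon/(10K)$, so it is $\varepsilon/10$-routable. The remaining terms are $(\varepsilon/2+\varepsilon/20)$-routable, because the sine is 1-Lipschitz. Hence $p$ is $\varepsilon$-routable. At time $T$, the slope from $v$ to $u$ is at least
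$$\alpha-\frac\varepsilon{10}+\frac\varepsilon4-\frac\varepsilon{40}\ge\alpha+\frac\varepsilon{10},$$
which proves the claim.

*Iteration.* Put $L_0=2$ and $L_{i+1}=L(L_i/2)$, and choose an integer $I>10\Theta/\varepsilon$. A connected graph with degrees at most $K$ and at least $n_0=K^{L_I+1}$ buses contains a shortest path of length $L_I$. Its initial slope is zero. After $I$ applications of the claim, a path of two lines has slope greater than $\Theta$. One of its line angles therefore exceeds $\Theta$. $\square$

## References

[1] T. L. Vu and K. Turitsyn, "A framework for robust assessment of power grid stability and resiliency," *IEEE Trans. Autom. Control*, vol. 62, no. 3, 2017. arXiv:1504.04684.

[2] T. L. Vu, H. D. Nguyen, A. Megretski, J.-J. Slotine, and K. Turitsyn, "Inverse stability problem and applications to renewables integration," arXiv:1703.04491.

[3] M. Chertkov, "When gigawatts of computational load disappear: Cycle-space certificates for grid synchronization and transient stability," arXiv:2609.27989.

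[4] D. Lee, L. Aolaritei, T. L. Vu, and K. Turitsyn, "Robustness against disturbances in power systems under frequency constraints," arXiv:1803.00817.

[5] F. Dörfler, M. Chertkov, and F. Bullo, "Synchronization in complex oscillator networks and smart grids," *Proc. Natl. Acad. Sci.*, vol. 110, no. 6, 2013.

[6] S. Jafarpour and F. Bullo, "Synchronization of Kuramoto oscillators via cutset projections," arXiv:1711.03711.

[7] S. Kettemann, "Delocalization of phase disturbances and the stability of AC electricity grids," arXiv:1504.05525.

[8] N. G. Meyers, "An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations," *Ann. Scuola Norm. Sup. Pisa*, vol. 17, 1963.

[9] K. de Leeuw and H. Mirkil, "A priori estimates for differential operators in $L_\infty$ norm," *Illinois J. Math.*, vol. 8, 1964.

[10] E. M. Stein, *Harmonic Analysis*. Princeton University Press, 1993, ch. IV.

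[11] J. Warga, "Relaxed variational problems," *J. Math. Anal. Appl.*, vol. 4, 1962.

[12] A. R. Bergen and D. J. Hill, "A structure preserving model for power system stability analysis," *IEEE Trans. Power App. Syst.*, vol. PAS-100, no. 1, 1981.
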